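# How Wrong Can a Calibrated Model Be? Sharp Limits on Distributional Epistemic Uncertainty Estimation in Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression model calibrated on pairs of labels reports exactly the mean squared error of its predicted mean (Foglia et al., 2025). We determine how far this extends to the whole predicted distribution, for a Gaussian prediction in $\mathbb R^d$ and squared Wasserstein error. When the true error is at most $\varepsilon$, the best upper bound that the model can guarantee has order $\sqrt\varepsilon\,\log(1/\varepsilon)^{(d-4)/2}$ for $d\le3$, $\sqrt{\varepsilon\log(1/\varepsilon)}$ for $d=4$, and $\varepsilon^{2/d}$ for $d\ge5$. An explicit feedback statistic attains these rates, and no fixed number of labels per input improves them. We also determine the dependence on the number of labels, up to logarithms.

## 1. Introduction

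The error of a prediction has an *aleatoric* part, due to noise in the labels, and an *epistemic* part, due to the model. Single labels do not separate the two without assumptions, but independent replicates can (Johnson et al., 2024). In regression, Foglia et al. (2025) feed the first answer of a model back as an input. If the model is calibrated on pairs, the covariance of its two answers equals the mean squared error of its predicted mean.

A correct mean does not make a correct distribution. The covariance is zero for a model that has the right mean everywhere but the wrong spread or tails. The second pass contains more information than one covariance, and further replicates contain more still. Can this information certify the whole prediction?

This question is answered here when the first pass is Gaussian, as in the experiments of Foglia et al., and the true conditional laws are arbitrary. The contributions are the following:

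- A feedback statistic with no tuning parameter is shown to bound the squared Wasserstein error from above.
- Examples show that its worst-case rate is optimal, including the logarithms, for every fixed number of replicates. The rate changes at output dimension four.
- Up to logarithms, $\varepsilon^{-\max(2,d)/4}$ replicates are necessary and sufficient to certify an error $\varepsilon$ at its true order.

## 2. Methodology

All statements concern exactly calibrated models, so the lower bounds persist with unlimited training inputs. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the constants $c,C$ depend only on $d$ unless stated otherwise. Proofs are given in Appendix A.

### 2.1. Formalization

Let $\mathcal Y=\mathbb R^d$, and fix a class $[x]$ of inputs on which the model gives the same output. Drawing $X$ from this class makes the true conditional law $P=p(\cdot|X)$ a random probability measure. The labels are standardized so that the first pass predicts $\gamma=\mathcal N(0,I_d)$, with density $\phi$.

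The distributional epistemic error is
$$\mathcal E(P)\triangleq\mathbb E\,W_2^2(P,\gamma),$$
where $W_2^2$ is the smallest mean squared distance over all couplings. Separating the mean gives
$$\mathcal E(P)=\mathbb E\Big|\int y\,dP\Big|^2+\mathbb E\,W_2^2(P^{\rm centered},\gamma).$$
The first term is the model covariance of Foglia et al., summed over coordinates. The second is the error in shape.

### 2.2. Calibration

**Definition 2.1.** A *ground truth* is a random probability measure $P$ with $\mathbb EP=\gamma$. A model is *calibrated on $k$-tuples* if its joint prediction for $k$ labels is $Q_k(P)\triangleq\mathbb E[P^{\otimes k}]$.

Every ground truth occurs: take $X=P$ and a model that ignores its input.

**Definition 2.2.** A *certificate* is a function of $Q_k(P)$ that is at least $\mathcal E(P)$ for every ground truth. Define
$$\Omega_k(\varepsilon)\triangleq\sup\{\mathcal E(P'):\ Q_k(P')=Q_k(P),\ \mathcal E(P)\le\varepsilon\}.$$

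A certificate must cover every ground truth compatible with the model. Thus $\Omega_k(\varepsilon)$ is the worst value of the best certificate, over problems whose true error is at most $\varepsilon$.

For $0<\varepsilon\le1/2$, put $\ell=\log(2/\varepsilon)$ and
$$\omega_d(\varepsilon)\triangleq\begin{cases}\sqrt\varepsilon\,\ell^{(d-4)/2}&d\le3,\\ \sqrt{\varepsilon\ell}&d=4,\\ \varepsilon^{2/d}&d\ge5.\end{cases}$$

### 2.3. Epistemic Uncertainty

To *blur* a label $y$ at level $s\in(0,1)$ is to replace it by $\sqrt{1-s}\,y+\sqrt s\,\xi$, with an independent $\xi\sim\gamma$. Draw a first answer $Y\sim\gamma$ and feed it back. Let $p^s_\theta(\cdot|Y)$ be the density of the blurred second answer, and let $Z_s$ be a blurred copy of $Y$. Define
$$\mathcal C_\theta\triangleq4\int_0^1\mathbb E\log\frac{p_\theta^s(Z_s|Y)}{\phi(Z_s)}\,ds.\tag{1}$$
This measures, at every resolution, how much more likely the model finds its own answer after seeing it.

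**Theorem 2.3.** *Let the model be calibrated on pairs. Then $\mathcal E(P)\le\mathcal C_\theta$. Moreover, if $\mathcal E(P)\le\varepsilon\le1/2$, then*
$$\mathcal C_\theta\lesssim\omega_d(\varepsilon).$$

The next result shows that the loss from $\varepsilon$ to $\omega_d(\varepsilon)$ is unavoidable.

**Theorem 2.4.** *For every $k\ge2$ and $0<\varepsilon\le1/2$, there are ground truths $P,P'$ with*
$$Q_k(P)=Q_k(P'),\qquad\mathcal E(P)\le\varepsilon,\qquad\mathcal E(P')\gtrsim\omega_d(\varepsilon/k^2).$$

Since $Q_k$ determines $Q_2$, the two theorems match.

**Corollary 2.5.** *For every fixed $k\ge2$, $\Omega_k(\varepsilon)\asymp\omega_d(\varepsilon)$, with constants depending on $d$ and $k$.*

### 2.4. Collecting More Replicates

A better rate therefore requires $k$ to grow. Define
$$\omega_{d,k}(\varepsilon)\triangleq\varepsilon+\frac{\sqrt\varepsilon}{k}+\mathbf 1_{d\ge3}\,\varepsilon^{2/d}k^{-4(d-2)/d^2}.$$

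**Theorem 2.6.** *For every $k\ge2$ and $0<\varepsilon\le1/2$,*
$$\ell^{-3/2}\,\omega_{d,k}(\varepsilon)\lesssim\Omega_k(\varepsilon)\lesssim\ell^{C}\,\omega_{d,k}(\varepsilon).$$

The first term of $\omega_{d,k}$ dominates exactly when $k\ge\varepsilon^{-\max(2,d)/4}$.

## 3. Related Work

### 3.1. Metrics and Calibration

Wasserstein measures of epistemic uncertainty were proposed for classification by Sale et al. (2024). Wiesel (2022) uses the average Wasserstein distance between conditional and marginal laws to measure dependence.

The closest result on replicates is that of Ahdritz et al. (2024). For a finite label set, they show that calibration on $k$-tuples determines the law of $P$ up to an error of order $k^{-1/2}$, and they estimate entropies from its moments. That bound depends on the number of classes and does not shrink with the true error. Ciosek et al. (2026) study the sample complexity of second-order calibration for binary labels, a different question from identification.

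### 3.2. Connection to Johnson et al. (2024)

For discrete labels, Johnson et al. measure confidence by $p_\theta(y)/p_\theta(y|y)$. Equation (1) is a blurred and averaged logarithm of the reciprocal. Feeding an answer back to the model also appears in Durasov et al. (2024).

### 3.3. Connection to Zheng and Zhou (2026)

If the *joint* prediction for a pair is Gaussian, Zheng and Zhou prove that it determines the law of $P$, and hence $\mathcal E(P)$. The examples here have a non-Gaussian second pass. The theory of Foglia et al. allows this, although their experiments use a Gaussian one.

### 3.4. Origin of the Tools

The modulus $\Omega_k$ follows Donoho and Liu (1991). Combining polynomial approximation with moment matching goes back to Lepski et al. (1999). Semigroup smoothing is standard in random matching (Ambrosio et al., 2019), and Lemma A.1 combines two known inequalities.

Proposition A.5 uses stick-breaking driven by a subordinator (Gnedin and Pitman, 2005). It borrows the observation that finite samples from a $\Lambda$-coalescent see only finitely many moments of $\Lambda$ (Pitman, 1999; Koskela et al., 2018).

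## 4. Validation

The results are illustrated on exact examples with $k=2$.

### 4.1. Location Errors

Let $d=1$ and $P=\mathcal N(\Theta,1-\rho)$, with $\Theta\sim\mathcal N(0,\rho)$. Then $\mathcal E(P)=\rho+O(\rho^2)$. With $r^2=1-s$, the integrand of (1) is
$$-\tfrac12\log(1-r^2\rho^2)+\frac{r^2\rho(1-\rho)}{1-r^2\rho^2}.$$
Hence $\mathcal C_\theta=2\rho+O(\rho^2)$, and the certificate asymptotically loses only a factor of two.

### 4.2. Errors in the Bulk

Let $P$ be a Dirac mass at a Gaussian point with probability $1/n$, and $\gamma$ otherwise. Let $P'$ be the empirical measure of $n$ independent Gaussian points. In both cases the second pass copies its feedback with probability $1/n$ and otherwise samples afresh.

Yet $\mathcal E(P)=2d/n$, whereas $\mathcal E(P')\gtrsim n^{-2/d}$, because $n$ balls of radius $cn^{-1/d}$ cover at most half of $\gamma$. This mechanism dominates when $d\ge5$.

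### 4.3. Errors in the Tails

Let $d=1$, $A=\{|y|>R\}$ with $R$ large, and $q=\gamma(A)$. Consider the measures $(1-w)\gamma(\cdot|A^c)+w\gamma(\cdot|A)$, where $w$ has mean $q$. For $P$, let $w$ take the values $1$ and $q-q^2/(1-q)$. For $P'$, let it take the values $0$ and $2q$.

Both variances equal $q^2$, so the pair predictions agree. However, $\mathcal E(P)\lesssim q^2R^2$, while
$$\mathcal E(P')\ge\tfrac12\int_A(|y|-R)^2d\gamma\asymp q/R^2.$$
This is the rate $\omega_1$. The model covariance vanishes in both cases.

The form of the first pass matters here. If it is uniform on $[0,1]$ instead, expanding the quantile formula for $W_2^2$ gives the exact identity $\mathcal E=\frac16-\frac12\mathbb E|Y_1-Y_2|$.

## 5. Conclusion

Feedback can certify a whole Gaussian prediction, but the exact identity available for the mean becomes a bound with a polynomial loss. Pairs already attain the best order available from any fixed number of replicates. The logarithmic factors in Theorem 2.6 and the effect of approximate calibration are not settled here.

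## A. Proofs of the theorems

### A.1. Notation and preliminary lemmas

Given $P$, let $(Y,V)$ be an optimal coupling of $P$ and $\gamma$, chosen measurably (Villani, 2009, Cor. 5.22). Put $r=\sqrt{1-s}$ and $Z_s=rY+\sqrt s\,\xi$. Define the following functions of $(s,z)$:
$$B=s^{-d/2}e^{|z|^2/2},\qquad M(y)=B\,e^{-|z-ry|^2/2s},$$
$$f=\int M\,dP,\qquad T=\mathbb E\big[M(Y)|Y-V|^2\,\big|\,P\big].$$
As functions of $z$, $M(y)$ and $f$ are the densities of the blurred $\delta_y$ and $P$ with respect to $\gamma$. Thus
$$0<f\le B,\qquad\mathbb Ef=1,\qquad\int\mathbb ET\,d\gamma=\mathcal E(P).$$
The symbol $\iint$ denotes integration against $ds\,\gamma(dz)$.

Let $\psi(t)=t\log t-t+1$, so that $\mathbb E\psi(f)\le\log B$. Elementary calculus gives
$$\frac{(t-1)^2}{2\max(1,t)}\le\psi(t)\lesssim\log(2+t)\frac{(t-1)^2}{1+t},\qquad\psi(t)\ge\tfrac12t\log t\ge t\quad(t\ge8).\tag{2}$$
A variable $\Gamma$ distributed as $|\xi|^2/2$ satisfies
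$$\mathbb P(\Gamma>t)+\mathbb E(\Gamma-t)_+\lesssim t^{d/2-1}e^{-t}\qquad(t\ge1/2).\tag{3}$$

**Lemma A.1.** $\iint\mathbb E\psi(f)\le\mathcal E(P)\le4\iint\mathbb E\psi(f)$.

*Proof.* Fix a realization of $P$, which almost surely has a finite second moment. The function $D(s)=\int\psi(f)d\gamma$ is the relative entropy along the Ornstein–Uhlenbeck flow at time $t$, where $s=1-e^{-2t}$. It is nonincreasing. The evolution variational inequality (Ambrosio et al., 2008, §11.2) gives
$$\tfrac{d}{dt}W_2^2(f\gamma,\gamma)\le-2D(s).$$
Integrating and using $ds\le2\,dt$ proves the first bound.

The second bound is a rewriting of Eq. (16) of Mikulincer (2021). If $P$ has finite relative entropy, there are a Brownian motion $\Xi$ and a martingale $v$, the Föllmer drift, such that
$$\Xi_1+\int_0^1v_t\,dt\sim P,\qquad\int_0^t\mathbb E|v_{t'}|^2dt'=2D(1-t)$$
(Lehec, 2013). The martingale property yields
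$$W_2^2(P,\gamma)\le\mathbb E\Big|\int_0^1v_t\,dt\Big|^2=2\int_0^1\!\int_0^t\mathbb E|v_{t'}|^2dt'dt=4\int_0^1D.$$
For general $P$, apply this after a slight blur, which can only decrease $D$, and let the blur vanish. ∎

The next lemma says that concentrating mass requires transport.

**Lemma A.2.** *Let $s\le1/2$ and $f\ge1$. Then $t^2f\lesssim T+sf\log B$ in each of the following cases:*

*(a) $t^2=(2+|z|^2)f/B$, provided $f\ge s^{-1/2}$ when $d=1$;*

*(b) $t^2=\min\{(2+|z|^2)^{-1},\,sf^{2/d}\}$.*

*Proof.* Condition on $P$. Put $v=z/r$, $w=M(Y)/B\le1$ and $m=\mathbb Ew=f/B$. Suppose that
$$\gamma(\mathrm{Ball}(v,ct))\le m/2.\tag{4}$$
Since $|Y-v|^2\le4s\log(1/w)$,
$$\begin{aligned}c^2t^2m/2&\le\mathbb E[w|V-v|^2]&&V\sim\gamma\text{ and (4)}\\&\le2T/B+8s\,\mathbb E[w\log(1/w)]&&\text{triangle inequality}\\&\le2T/B+8sm\log(1/m)&&\text{Jensen.}\end{aligned}$$
Multiplying by $B$ gives the claim. It remains to check (4) for small $c$. Note that $|v|\ge|z|$.

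In case (b), $\phi\lesssim e^{-|z|^2/2}$ on the ball, whose measure is therefore $\lesssim c^ds^{d/2}fe^{-|z|^2/2}=c^dm$.

For case (a), every radius $\varrho$ satisfies
$$\gamma(\mathrm{Ball}(v,\varrho))\lesssim\frac{\varrho^2}{2+|z|^2}+\mathbf 1_{d=1}\,\varrho\,e^{-z^2/2}.$$
This is trivial if $\varrho\ge(1+|v|)/4$. Otherwise $\phi+|\nabla\phi|\lesssim(1+|v|)^{-d-2}$ on the ball. The bound then follows from its volume when $d\ge2$, and from the mean value theorem when $d=1$.

At $\varrho=ct$ the first term is $c^2m$. The second is at most $\sqrt2\,cm$, because $m\ge e^{-z^2/2}$ and $(2+z^2)e^{-z^2/2}\le2$. ∎

**Lemma A.3.** *For each $n\ge1$ there is a polynomial $\kappa_n$ of degree $n-1$ with $\kappa_n(0)=1$ and $\kappa_n(m)\asymp(1+n^2m)^{-1}$ on $[0,1]$.*

*Proof.* For $\vartheta\in[0,\pi/2]$, take the average of Fejér kernels
$$\kappa_n(\sin^2\vartheta)=\frac{\sum_{j=1}^n\sin^2j\vartheta}{\sin^2\vartheta\,\sum_{j=1}^nj^2}.$$
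If $n\vartheta\le\pi/2$, the numerator is $\asymp n^3\vartheta^2$. Otherwise $n\ge2$ and $\sin\vartheta\ge\sqrt2/n$, so the numerator lies between $n/2-1/(2\sin\vartheta)\ge n/8$ and $n$. ∎

### A.2. Proof of Theorem 2.3

Write $G=p^s_\theta(Z_s|Y)/\phi(Z_s)$. Under pair calibration the second pass is $\mathbb E[P|Y]$, so $G=\mathbb E[f(s,Z_s)\,|\,Y,\xi]$. By Jensen,
$$\mathbb E\log G\ge\mathbb E\log f(s,Z_s)=\int\mathbb E\psi(f)\,d\gamma.$$
Lemma A.1 gives $\mathcal E(P)\le\mathcal C_\theta$.

For the upper bound, let $a\ge a_0(d)$ be large and put $L=\log a$. It suffices to prove
$$\mathcal C_\theta\lesssim a\,\mathcal E(P)+b(a),\qquad b(a)=\begin{cases}L^{d-4}/a&d\le3,\\L/a&d=4,\\a^{-2/(d-2)}&d\ge5,\end{cases}\tag{5}$$
and then take $a=\max\{a_0,\omega_d(\varepsilon)/\varepsilon\}$.

For any weight $\lambda(s,z,y)\ge1$, put $\tilde f=\int(M/\lambda)\,dP$. The inequality $\log G\le\log\lambda+G/\lambda-1$ gives
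$$\tfrac14\mathcal C_\theta\le\int_0^1\mathbb E\log\lambda(s,Z_s,Y)\,ds+\iint\big(\mathbb E[\tilde ff]-1\big).\tag{6}$$
The weight is chosen separately on three regions of $(s,z)$.

**Region 0: $s<a^{-2}$ or $|z|^2>16L$.** Take $\lambda=B$. Then $\tilde f\le1$, so the second integrand in (6) is nonpositive. By (3), the integral of $\log B$ over this region is $\lesssim La^{-2}\lesssim b(a)$.

**Region 1: $a^{-2}\le s\le1/L$ and $|z|^2\le16L$.** Here $\log B\le(d+8)L$. If $f\le a$, (2) gives $(f-1)^2\le2a\psi(f)$. If $f>a$, then $f\log B\lesssim\psi(f)$ and Lemma A.2(a) applies. In both cases,
$$(f-1)^2\lesssim a\psi(f)+s^{1-d/2}H(z)\big(\psi(f)+T/s\big),\qquad H(z)=\frac{e^{|z|^2/2}}{2+|z|^2}.$$
Set
$$(\beta,s_*)=\begin{cases}(1/2,\ L^{d-3}a^{-2})&d\le3,\\(d/2-1,\ a^{-2/(d-2)})&d\ge4,\end{cases}\qquad\eta=(s_*/s)^\beta.$$
Then $s^{1-d/2}\le a\eta$ in this region. Take $\lambda=\max(1,\eta H)^2$. Since $\mathbb E[\tilde ff]-1\le\mathbb E(f-1)^2/\lambda$, the contribution to (6) is at most a constant times the integral of
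$$a\,\mathbb E\psi(f)+\log_+(\eta H)+\frac as\,e^{-|\log(\eta H)|}\,\mathbb ET.\tag{7}$$

*First term.* It contributes at most $a\mathcal E(P)$, by Lemma A.1.

*Second term.* For $t\ge1$, $H>t$ implies $|z|^2/2>\log2t+\log(1+\log2t)$. Hence (3) gives $\gamma(H>t)\lesssim t^{-1}(\log2t)^{d/2-2}$, and
$$\int\log_+(\eta H)\,d\gamma\lesssim\begin{cases}\eta\,\log(2/\eta)^{d/2-2}&\eta\le1,\\1+\log\eta&\eta>1.\end{cases}$$
The integral over $0<s\le1/L$ is $O(s_*)$ for $d\ge5$ and $O(s_*L)$ for $d=4$. For $d\le3$, splitting at $s=1/a$ shows that it is $O(\sqrt{s_*/L}\,L^{d/2-2})$. Each bound is $O(b(a))$.

*Third term.* It contributes at most $a\,\mathbb E[|Y-V|^2S(Y)]$, where
$$S(y)=\int_{a^{-2}}^{1/L}\mathbb E\,e^{-|\log\eta+\log H(ry+\sqrt s\xi)|}\,\frac{ds}s.$$
As a function of $|z|^2$, $\log H$ is $\frac12$-Lipschitz. For $|y|^2\le16L$, it follows that
$$|\log H(ry+\sqrt s\,\xi)-\log H(y)|\le8+4|\xi|+|\xi|^2/4.$$
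The exponential of the right side is integrable, so
$$S(y)\lesssim\int_0^\infty e^{-|\log\eta+\log H(y)|}\,\frac{ds}s=\frac2\beta.$$
For the remaining $y$, use $S\le2L$. Both $Y$ and $V$ have marginal law $\gamma$, so Cauchy–Schwarz and (3) give $\mathbb E[|Y-V|^2;\,|Y|^2>16L]\lesssim a^{-3}$. The third term thus contributes $\lesssim a\mathcal E(P)+La^{-2}$.

**Region 2: $s>1/L$ and $|z|^2\le16L$.** Take $\lambda=\max(1,s^2M/a)$, so that $\tilde f\le\min(f,a/s^2)$. By (2),
$$\mathbb E[\tilde ff]-1=\mathbb E[\tilde ff-2f+1]\le2a\,\mathbb E\psi(f)+\frac a{s^2}\,\mathbb E[f\mathbf 1_{f>a}].\tag{8}$$
Put $\xi'=(z-rY)/\sqrt s$. On the event $|Y-V|\le\sqrt L/8$, Cauchy–Schwarz gives
$$|V|^2+|\xi'|^2\ge(|z|-\sqrt L/8)_+^2\ge|z|^2-L.$$
Also $M(Y)\le Be^{-(1-1/L)|\xi'|^2/2}$. The contribution of this event to $f=\mathbb E[M(Y)|P]$ is therefore at most
$$B\,\mathbb E\,e^{(1-1/L)(|V|^2-|z|^2+L)/2}\le e^8L^d\sqrt a\le a/2.$$
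The complementary event contributes at most $64T/L$. Hence $f\mathbf 1_{f>a}\le128T/L$. Since $\int_{1/L}^1s^{-2}ds\le L$, the integral of (8) is $\lesssim a\mathcal E(P)$.

It remains to bound $\mathbb E\log\lambda$. In each coordinate, the quadratic form $|Z_s|^2-|\xi|^2$ in $(Y,\xi)$ has eigenvalues $\pm r$. Thus, at $z=Z_s$,
$$\log M(Y)\le\tfrac d2\log(1/s)+r\Gamma,$$
with $\Gamma$ as in (3). Put $L_s=L+(d/2-2)\log s\in[L/2,2L]$. Using $1/r\ge1+s/2$,
$$\mathbb E\log\lambda\le\mathbb E(\Gamma-L_s-sL/4)_+\lesssim a^{-1}L^{d/2-1}s^{2-d/2}e^{-sL/4}.$$
The integral over $s>1/L$ is $\lesssim L^{d-4}/a\lesssim b(a)$. This proves (5). ∎

### A.3. Construction of indistinguishable ground truths

**Lemma A.4.** *For $k\ge2$ and $0<u\le1$, there are finitely supported probability measures $\alpha_u$ on $\{0\}\cup[u,1]$ and $\alpha'_u$ on $[u,1]$, measurable in $u$, whose moments agree up to order $k-1$ and which satisfy*
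$$\int_{m>0}(1+k^2m)\,\alpha_u(dm)\lesssim k^2u.$$

*Proof.* If $u>k^{-2}$, take both equal to $\delta_u$. Otherwise let $n=2k-2$, and let $u=m_0<\dots<m_n=1$ be the extremal points of the degree $n$ Chebyshev polynomial on $[u,1]$.

Lagrange interpolation gives $g(0)=\sum_jl_jg(m_j)$ whenever $\deg g\le n$, where $l_j$ has sign $(-1)^j$. Applying this to $1$ and to the Chebyshev polynomial yields
$$\sum l_j=1,\qquad\sum|l_j|=\cosh(2n\operatorname{artanh}\sqrt u)\le1+Ck^2u.$$
Hence the negative parts satisfy $\sum l_j^-\lesssim k^2u$. Applying it to $m^i\kappa_k(m)$ shows that
$$\delta_0+\sum_jl_j^-\kappa_k(m_j)\delta_{m_j}\qquad\text{and}\qquad\sum_jl_j^+\kappa_k(m_j)\delta_{m_j}$$
have equal moments of orders $0,\dots,k-1$. Divide by their common mass, which is at least one, and use Lemma A.3. ∎

**Proposition A.5.** *Let $A$ be open with $0<\gamma(A)\le1/2$, and let $u:A\to(0,1]$ be measurable and bounded away from zero. There are ground truths with $Q_k(P)=Q_k(P')$ such that:*

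*(i) $\mathcal E(P)\lesssim k^2\int_A(1+|y|^2)\,u\,d\gamma$.*

*(ii) Suppose that, for each $y\in A_0$, the open ball of radius $h(y)$ around $y$ lies in $A$ and the integral of $\phi/u$ over it is $O(1)$. Then $\mathcal E(P')\gtrsim\int_{A_0}h^2d\gamma$.*

*(iii) If $d\ge3$ and $u$ is constant, then $\mathcal E(P)\lesssim k^{2-4/d}\,u\log(2/u)$.*

*Proof.* Put $\nu=\gamma(\cdot|A)$ and $\tau=-\log\gamma(A^c)$, so that $\tau\le1$ and $\tau\nu\le2\gamma$. Let $\Pi(dy,dm)=\nu(dy)\alpha_{u(y)}(dm)$. Write $\nu=\nu_0+\nu_+$ for the contributions of $m=0$ and $m>0$, and $|\cdot|$ for their total masses.

Start from $\mu_0=\gamma(\cdot|A^c)$. Take a Poisson process on $[0,\tau]\times A\times(0,1]$ with the finite intensity $dt\,\Pi(dy,dm)/m$. At each of its points, set
$$\mu_t=(1-m)\mu_{t-}+m\delta_y.$$
Between points, let $\dot\mu_t=\nu_0-|\nu_0|\mu_t$. Define $P=\mu_\tau$, and define $P'$ in the same way from $\alpha'$.

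*Equality of the predictions.* For bounded $g_1,\dots,g_k$ and $I\subset\{1,\dots,k\}$, put $F_I(\mu)=\prod_{i\in I}\int g_i\,d\mu$. Then
$$\frac d{dt}\mathbb EF_I(\mu_t)=\mathbb E\int\frac{F_I((1-m)\mu_t+m\delta_y)-F_I(\mu_t)}m\,\Pi(dy,dm),$$
where the quotient is extended continuously to $m=0$. The quotient is a linear combination of the $F_J(\mu_t)$, $J\subset I$, whose coefficients are polynomials in $m$ of degree at most $k-1$.

By Lemma A.4, both constructions solve the same finite linear system with the same initial values. Hence $Q_k(P)=Q_k(P')$. For singletons, the system gives $\mathbb E\mu_t=e^{-t}\mu_0+(1-e^{-t})\nu$. This is at most $2\gamma$, and it equals $\gamma$ at $t=\tau$.

*(i)* Split $P$ into its atomic and continuous parts. Atoms only shrink after their creation, so $\mathbb EP^{\rm at}\le\tau\nu_+$. Let $\bar P$ be the outcome without jumps. If $m_i$ are the jump sizes, then
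$$\bar P\prod_i(1-m_i)\le P^{\rm cont}\le\bar P.$$
Taking expectations on the left gives $e^{-\tau|\nu_+|}\bar P\le\gamma$. Therefore
$$\mathbb E(P-\gamma)_+\le\tau\nu_++2\tau|\nu_+|\gamma.$$
Leaving the common mass in place gives $W_2^2(P,\gamma)\le2\int|y|^2\,d|P-\gamma|$. Since $\mathbb EP=\gamma$, the positive and negative parts of $P-\gamma$ have equal expectations. The claim follows from $\tau\nu_+\lesssim k^2u\mathbf 1_A\gamma$.

*(ii)* For $P'$, $\nu_0=0$. Its mass in $A$ therefore sits on a Poisson process of intensity at most $2\phi/u$. Each ball in the statement is empty with probability $\gtrsim1$. Now use $W_2^2(P',\gamma)\ge\int\operatorname{dist}(y,\operatorname{supp}P')^2d\gamma$.

*(iii)* Fix $(s,z)$, put $F_t=\int M\,d\mu_t$, and let $\tilde N$ be the compensated Poisson measure. The drift of $F_t$ is $\int M\,d\nu-F_t$, so
$$f-1=\int e^{-(\tau-t)}\,m\,(M(y)-F_{t-})\,\tilde N(dt,dy,dm).$$
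Split this as $N_1+N_2$, according to whether $m\le1/B$ or $m>1/B$. The bounds $\tau\nu\le2\gamma$ and $\mathbb E\mu_t\le2\gamma$ give $\int_0^\tau\!\int\mathbb E|M-F_t|\,d\nu\,dt\le4$. Also $|M-F_t|\le B$. Hence
$$\mathbb EN_1^2\le4B\int_{m\le1/B}m\,d\alpha_u,\qquad\mathbb E|N_2|\le8\,\alpha_u(m>1/B).$$
Since $\min\{(f-1)^2,|f-1|\}\le4N_1^2+2|N_2|$, (2) gives
$$\mathbb E\psi(f)\lesssim\int\log(2+B)\min(1,mB)\,\alpha_u(dm).$$
For $d\ge3$, $\iint\mathbf 1_{B>t}\le t^{-2/d}\int e^{|z|^2/d}d\gamma\lesssim t^{-2/d}$. Summing over dyadic ranges of $B$ and using Lemma A.1,
$$\mathcal E(P)\lesssim\int_{m>0}m^{2/d}\log(2/m)\,d\alpha_u.$$
Finally, use $m\ge u$, $m^{2/d}\le k^{-4/d}(1+k^2m)$ and Lemma A.4. ∎

### A.4. Proof of Theorem 2.4

Let $\delta=c\varepsilon/k^2$ with $c$ small. By Proposition A.5, it suffices to arrange
$$\int_A(1+|y|^2)\,u\,d\gamma\lesssim\delta,\qquad\int_{A_0}h^2d\gamma\gtrsim\omega_d(\delta),\tag{9}$$
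together with the ball condition in (ii).

**Case $d\le3$.** Define $R$ by $e^{-R^2}=\delta$. Take
$$A=\{R<|y|<R+3/R\},\qquad h=1/R,\qquad u=\phi h^d,$$
and let $A_0$ be the middle third of the radii. The ball condition is immediate. Both sets have volume $\asymp R^{d-2}$, and $\phi\asymp\sqrt\delta$ on them. The integrals in (9) are therefore $\asymp\delta$ and $\asymp\sqrt\delta\,R^{d-4}$.

**Case $d=4$.** Let $R$ be the large solution of $R^2e^{-R^2}=\delta$. Take
$$A=\{3<|y|<R\},\qquad h(y)=\frac{e^{(|y|^2-R^2)/4}}{|y|},\qquad u=\phi h^4,$$
and $A_0=\{4<|y|<R-1\}$. Markov's inequality gives $\gamma(A)\le4/9$. Since $h(y)\le1/|y|$, each ball lies in $A$ and $h$ varies by a bounded factor on it, so the ball condition holds.

On either set, $\int|y|^{-2}dy\asymp R^2$. The integrals in (9) are therefore $\asymp R^2e^{-R^2}=\delta$ and $\asymp R^2e^{-R^2/2}=R\sqrt\delta$.

**Case $d\ge5$.** Take $A=\{|y|<1\}$, $A_0=\{|y|<1/2\}$, $u=\delta$ and $h=u^{1/d}/2$. The integrals are $\asymp\delta$ and $\asymp\delta^{2/d}$. ∎

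The atoms in these examples are not essential. Blurring both ground truths at level $s$ gives smooth positive densities, preserves the equality of their predictions, and changes $\sqrt{\mathcal E}$ by at most $\sqrt{2ds}$.

### A.5. Proof of Theorem 2.6

**Lower bound.** Let $P=P'$ be a Dirac mass at a Gaussian point with probability $\varepsilon/(2d)$, and $\gamma$ otherwise. This gives $\Omega_k(\varepsilon)\ge\varepsilon$.

The other two terms matter only if $k\le\varepsilon^{-\max(2,d)/4}$, so assume $\log k\lesssim\ell$. Theorem 2.4 gives $\Omega_k(\varepsilon)\gtrsim\ell^{-3/2}\sqrt\varepsilon/k$.

For $d\ge3$, use the last construction of Section A.4 with $u=c\,\varepsilon k^{4/d-2}/\ell$. For small $c$, Proposition A.5(iii) gives $\mathcal E(P)\le\varepsilon$, while (ii) gives
$$\mathcal E(P')\gtrsim u^{2/d}\gtrsim\ell^{-2/d}\,\varepsilon^{2/d}k^{-4(d-2)/d^2}.$$

**Upper bound.** Let $Q_k(P)=Q_k(P')$ and $\mathcal E(P)\le\varepsilon$. Write $f'$ for the blurred density of $P'$, and $\lessapprox$ for inequality up to a factor $C\ell^C$. Put
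$$\mathcal D=\{\varepsilon\le s\le1/2,\ |z|^2\le16\ell\}.$$
On this set $\log B\lesssim\ell$. By monotonicity of the entropy, restricting Lemma A.1 to $s\le1/2$ costs a factor of two. Bounding $\mathbb E\psi(f')$ by $\log B$ on the part outside $\mathcal D$ gives
$$\mathcal E(P')\lessapprox\varepsilon+\iint_{\mathcal D}\mathbb E\psi(f').$$

Fix $(s,z)\in\mathcal D$, and put
$$n=\min(k-1,\lceil\sqrt B\rceil),\qquad\pi(t)=(t-1)^2\kappa_n(t/B),\qquad K=B/k^2.$$
The polynomial $\pi$ has degree at most $k$, so $\mathbb E\pi(f')=\mathbb E\pi(f)$. Since $n^2\le4B$, Lemma A.3 and (2) give $\psi(f')\lessapprox\pi(f')$.

They also give $\pi(f)\lesssim\psi(f)$ if $f\le8$ or $n=\lceil\sqrt B\rceil$. In the remaining case $n\ge k/2$, so in all cases
$$\pi(f)\lesssim\psi(f)+\mathbf 1_{f>8}\,f\min(f,K).$$
For $d\le2$, bound the last term by $K\psi(f)$. For $d\ge3$ and $f>8$,
$$\begin{aligned}f\min(f,K)&\le(K+K^{1-2/d}/s)\,f\min(1,sf^{2/d})&&\min(f,K)\le f^{2/d}K^{1-2/d}\\&\lessapprox(sK+K^{1-2/d})\,(\psi(f)+T/s)&&\text{Lemma A.2(b) and (2).}\end{aligned}$$
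Put $U=K$ for $d\le2$, and $U=sK+K^{1-2/d}$ otherwise. On $\mathcal D$, it follows that
$$\mathbb E\psi(f')\lessapprox\min\{1,\ (1+U)\,\mathbb E[\psi(f)+T/s]\}.$$
Since $\iint_{\mathcal D}\mathbb E[\psi(f)+T/s]\lessapprox\varepsilon$, every $a\ge1$ satisfies
$$\mathcal E(P')\lessapprox a\varepsilon+\iint_{\mathcal D}\mathbf 1_{U>a}.$$

Now $\iint_{\mathcal D}s^{-1}e^{|z|^2/2}\lessapprox1$. For $d\le2$, this implies $\iint_{\mathcal D}K\lessapprox k^{-2}$. For $d\ge3$, with $p=\min\{1,2/(d-2)\}$, it implies
$$\iint_{\mathcal D}(sK)^p\lessapprox k^{-2p},\qquad\iint_{\mathcal D}K^{2/d}\lessapprox k^{-4/d}.$$
Markov's inequality, together with $k^{-4/(d-2)}\le k^{-4/d}$ for $d\ge3$, yields
$$\mathcal E(P')\lessapprox a\varepsilon+\frac1{ak^2}+\mathbf 1_{d\ge3}\,k^{-4/d}a^{-2/(d-2)}.$$
Taking $a=\omega_{d,k}(\varepsilon)/\varepsilon$ bounds each term by $\omega_{d,k}(\varepsilon)$. ∎
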